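# From exponentially to polynomially many steps in the computation of ℓ_1 Chebyshev centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smallest ℓ_1 uncertainty model covering $n$ impulse responses, with a nominal response of length $m$, is given by a (conditional) Chebyshev center of $n$ points of $\mathbb{R}^m$. Casini, Garulli and Vicino proved that a sequence of linear programs over boxes reaches such a center in finitely many steps, and asked for a bound on their number. We show that, from suitable starting points, their method needs $2^{\Omega(m)}$ steps on a set of $O(m)$ points with entries in $\{-1,0,1\}$. We also give a modified step which at least halves the error, and whose linear program is larger only by a factor logarithmic in the spread $\rho$ of the data. In the unconditional case it reaches an exact center in $O(\nu\log\nu+\log(mn\rho))$ steps, where $\nu=\min\{m,n\}$, and in polynomially many steps in $m$ and $n$ whatever the value of $\rho$. For arbitrary real data and any linear model class, relative accuracy $\varepsilon$ takes $O(\log(m/\varepsilon))$ linear programs with $O(m\log(m/\varepsilon))$ variables. In the unconditional case, this yields a randomized algorithm using $\tilde O(mn+\nu^{2.5})$ operations.

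*Key words:* Uncertainty model, ℓ_1 Chebyshev center, linear programs, iteration complexity, lower bounds.

## 1 Introduction

Robust ℓ_1 control design starts from a nominal model and a bound on the ℓ_1 norm of its error. If the plant is described by $n$ impulse responses, the least conservative choice is the center of the smallest ℓ_1 ball containing them. For a nominal response of length $m$, this center solves a Linear Program (LP) with about $mn$ variables.

To avoid such a large LP, Casini, Garulli and Vicino [5] minimize the radius over a box around the current candidate, move to the minimizer, and repeat. Each step is an LP with $O(m)$ variables. Their main result [5, Theorem 1] is that a center is reached after finitely many steps. The proof counts all possible boxes, and the analysis of the number of steps is left open.

General optimization methods provide the other term of comparison. The large LP can be solved in polynomial time, and even in strongly polynomial time by recent results (see [12] and the references there). For accuracy $\varepsilon$ at a cost polylogarithmic in $1/\varepsilon$, the best bound we know to follow directly from the literature in the unconditional case is $\tilde O(mn\nu)$. Here $\nu=\min\{m,n\}$, and $\tilde O$ hides powers of $\log(mn/\varepsilon)$. It comes from the cutting plane method of [9], applied to the problem or to its dual. The fast solvers of [3,10] do not improve it when applied directly, because the objective contains $mn$ absolute values. Recent work specific to the ℓ_1 center concerns coresets [4] and centers chosen among the data points [1].

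This paper contains three results.

- A *dyadic step* is introduced. Its LP exceeds that of [5] in size by a logarithmic factor in the spread of the data, and it at least halves the error. Finite convergence is strengthened to explicit bounds that do not depend on the starting point. In the unconditional case one of them is polynomial in $m$ and $n$ alone (Theorem 1).
- Relative accuracy $\varepsilon$ is reached with logarithmically many LPs having $\tilde O(m)$ variables. In the unconditional case a randomized implementation costs $\tilde O(mn+\nu^{2.5})$ operations, which is nearly linear in the input size when $\max\{m,n\}\ge\nu^{1.5}$. For $m=n$, the exponent $3$ is lowered to $\omega+o(1)$, where $\omega$ is the exponent of matrix multiplication (Theorem 2).
- A change of step is necessary. With a suitable initialization, both algorithms of [5] take exponentially many steps, however ties in their LPs are broken (Theorem 3 and Proposition 1).

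Successive piecewise linear approximation is classical for separable objectives [8,13]. In [8] the grids are uniform, and their size depends on the subdeterminants of the constraints. The objective here is a maximum of $n$ separable functions, and the grid is geometric. Comparing a model with a dilated copy of the objective is the principle of iterative refinement [2]. The lower bound uses deformed cubes in the tradition of [7,11], and a weighted sum of iterated tent maps as in [15]. Its additional ingredient is a pair of cubes, out of phase, which obstruct the algorithm in turn.

Section 2 states the problem and recalls the method of [5]. The dyadic step is analyzed in Section 3, and its cost in Section 4. Section 5 contains the exponential example, and Section 6 concludes.

## 2 Problem formulation

Let $h_1,\dots,h_n\in\ell_1$ be impulse responses. The nominal response vanishes after $m$ samples, and its first $m$ samples form a vector $c$ in a subspace $\mathcal C=\{M\theta:\theta\in\mathbb R^p\}$, where $M$ has full column rank. Let $x_j\in\mathbb R^m$ collect the first $m$ samples of $h_j$, and let $\delta_j\ge0$ be the ℓ_1 norm of the remaining ones. The smallest uncertainty bound is

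$$r^*=\min_{c\in\mathcal C}F(c),\qquad F(c)=\max_{j=1,\dots,n}\big(\delta_j+\|x_j-c\|_1\big). \tag{1}$$

A minimizer is called a *center* of $\mathcal X=\{x_1,\dots,x_n\}$. The *unconditional* case $\mathcal C=\mathbb R^m$ corresponds to FIR nominal models. Theorem 1 of [5] is stated for this case, with all $\delta_j=0$.

The distinct numbers among $x_{1,i},\dots,x_{n,i}$ are the *levels* of coordinate $i$. The difference between two consecutive levels of a coordinate is a *spacing*. There are at most $m(n-1)$ spacings. If $g_{\min}$ is the smallest one, the *spread* of the data is

$$\rho=\max_{i,j,l}|x_{j,i}-x_{l,i}|\,/\,g_{\min},$$

with $\rho=1$ if there are no spacings. For integer entries in $[-U,U]$, $U\ge 1$, one has $\rho\le2U$.

Let $\mathcal B(c)$ be the closed box whose $i$-th side runs from the largest level strictly below $c_i$ to the smallest level strictly above it. Missing endpoints are infinite. A *box step* replaces $c$ by a minimizer of $F$ on $\mathcal B(c)\cap\mathcal C$. Algorithm 1 of [5] repeats box steps until $F$ stops decreasing.

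## 3 Computation of the center by dyadic steps

The box step uses one level on each side of $c_i$. The new step uses one level for each binary order of magnitude of the distance from $c_i$.

Fix $c\in\mathcal C$. If $x_{j,i}=c_i$, set $\hat x_{j,i}=c_i$. Otherwise, consider the levels $\xi$ of coordinate $i$ which lie on the same side of $c_i$ as $x_{j,i}$ and satisfy

$$\lfloor\log_2|\xi-c_i|\rfloor=\lfloor\log_2|x_{j,i}-c_i|\rfloor,$$

and let $\hat x_{j,i}$ be the one closest to $c_i$. Then $\hat x_{j,i}$ lies between $c_i$ and $x_{j,i}$, and

$$|x_{j,i}-\hat x_{j,i}|<|\hat x_{j,i}-c_i|\qquad\text{whenever }x_{j,i}\ne c_i. \tag{2}$$

**Definition 1** *A* dyadic step *replaces $c$ by any minimizer over $\mathcal C$ of*

$$F_c(z)=\max_j\big(\delta_j+\|x_j-\hat x_j\|_1+\|\hat x_j-z\|_1\big).$$

The first lemma compares this model with $F$.

**Lemma 1** *For every $z\in\mathbb R^m$:*

*(a) $F(z)\le F_c(z)$, with equality if $z\in\mathcal B(c)$;*

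*(b) $F_c\big(\tfrac{c+z}2\big)\le\tfrac12\big(F(c)+F(z)\big)$;*

*(c) if $F_c(z)>F(z)$, there is a spacing $g<\|z-c\|_\infty$ such that $F_c(z)-F(z)\le2mng$.*

**Proof.** Let

$$\Delta_{j,i}=|x_{j,i}-\hat x_{j,i}|+|\hat x_{j,i}-z_i|-|x_{j,i}-z_i|.$$

Then $0\le\Delta_{j,i}\le2|x_{j,i}-\hat x_{j,i}|$. Moreover, $\Delta_{j,i}>0$ only if $\hat x_{j,i}\neq x_{j,i}$ and the level $\hat x_{j,i}$ lies strictly between $c_i$ and $z_i$. This proves (a).

For (c), choose $(j,i)$ maximizing $\Delta_{j,i}$, so that $0<F_c(z)-F(z)\le m\Delta_{j,i}$. Let $g$ be the largest spacing between $\hat x_{j,i}$ and $x_{j,i}$. Then $\Delta_{j,i}\le2ng$, and (2) gives $g<|\hat x_{j,i}-c_i|<|z_i-c_i|$.

For (b), fix $j,i$ and drop the indices. After a translation and a reflection, $c=0$ and $0\le x/2\le\hat x\le x$. Hence

$$(x-\hat x)+\Big|\hat x-\frac z2\Big|=\max\Big\{x-\frac z2,\ x-2\hat x+\frac z2\Big\}\le\max\Big\{x-\frac z2,\ \frac z2\Big\}=\frac{x+|x-z|}2.$$

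Sum over $i$, add $\delta_j$, and maximize over $j$. □

The dyadic step can be written as an LP. The points $c_i,\hat x_{1,i},\dots,\hat x_{n,i}$ cut the $i$-th axis into intervals, two of them unbounded. Let $q$ be the total number of intervals on all axes. To each interval $J$, of length $|J|\le\infty$, attach a variable $y_J$.

If $J$ lies on axis $i$, set $A_{j,J}=-1$ when $J$ is between $c_i$ and $\hat x_{j,i}$, and $A_{j,J}=1$ otherwise. Let column $J$ of $S\in\mathbb R^{m\times q}$ be the $i$-th unit vector if $J$ is to the right of $c_i$, and its negative otherwise. Put $b_j=\delta_j+\|x_j-c\|_1$.

**Lemma 2** *Let $(\tilde\gamma,\tilde y)$ solve*

$$\begin{cases}\min\gamma\\ \text{s.t.: }\ (b+Ay)_j\le\gamma,\quad j=1,\dots,n\\ \phantom{\text{s.t.: }}\ 0\le y_J\le|J|\ \text{ for all }J,\qquad Sy\in\mathcal C.\end{cases} \tag{3}$$

*Then $c+S\tilde y$ minimizes $F_c$ over $\mathcal C$, with value $\tilde\gamma$. Moreover,*

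$$q\le m\min\{n+2,\ 2\log_2\rho+8\}.$$

**Proof.** The number $\hat x_{j,i}-c_i$ is the sum of $S_{i,J}|J|$ over the intervals between $c_i$ and $\hat x_{j,i}$. For $y$ within its bounds, the triangle inequality therefore gives

$$|\hat x_{j,i}-c_i-(Sy)_i|\le\sum_{A_{j,J}=-1}(|J|-y_J)+\sum_{A_{j,J}=1}y_J,$$

where the sums run over the intervals of axis $i$. Since $\|x_j-\hat x_j\|_1+\|\hat x_j-c\|_1=\|x_j-c\|_1$, it follows that

$$\delta_j+\|x_j-\hat x_j\|_1+\|\hat x_j-c-Sy\|_1\le(b+Ay)_j. \tag{4}$$

Conversely, given $z$, let $y_J$ be the length of the part of $J$ between $c_i$ and $z_i$. Then $Sy=z-c$ and (4) is an equality for all $j$. This proves the first claim.

Clearly $q\le m(n+2)$. Let $d_1<\dots<d_s$ be the distances from $c_i$ of the levels on one side of it. If $s\ge2$, then $d_2>g_{\min}$ and $d_s-d_2\le(\rho-1)g_{\min}$, so that $d_s\le\rho d_2$. The numbers $\lfloor\log_2d_l\rfloor$ thus take at most $\log_2\rho+3$ values, and there are at most $\log_2\rho+4$ intervals on that side. □

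**Remark 1** *In the unconditional case with $\delta_j=0$, keeping only the two intervals adjacent to each $c_i$ turns (3) into the LP (21) of [5]. By Lemma 1(a), a dyadic step is never worse than a box step from the same point. Lemma 1(a) and (b) also give*

$$2\tilde\gamma-F(c)\le r^*\le\tilde\gamma. \tag{5}$$

*Thus every step certifies a lower bound on $r^*$, and $c$ is a center if and only if $\tilde\gamma=F(c)$.*

Exact termination relies on the following sensitivity theorem ([6]; see [14, Theorem 10.5], with zero objective). Let $B$ have $t$ columns, and let $\beta$ bound the absolute values of the entries of the inverses of its nonsingular square submatrices. If $Bu\le a$ and the system $B\bar u\le\bar a$ is feasible, then the latter has a solution with

$$\|\bar u-u\|_\infty\le t\beta\,\|\bar a-a\|_\infty. \tag{6}$$

For integer $B$, any bound $\beta\ge1$ on the absolute values of its minors will do.

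**Lemma 3** *There is $H\ge1$ such that every $c\in\mathcal C$ admits a center $z$ with*

$$\|z-c\|_\infty\le H\,(F(c)-r^*). \tag{7}$$

*The constant can be chosen to depend on $\mathcal C$ only. If $M$ is an integer matrix with entries in $[-U,U]$, one may take $H=p^2U(mU\sqrt p)^p$. If $\mathcal C=\mathbb R^m$, one may take $H=m(n+2)^2\nu^{\nu/2}$.*

**Proof.** The inequality $F(M\theta)\le r$ is equivalent to

$$\sigma'M\theta\le r-\delta_j+\sigma'x_j,\qquad \sigma\in\{-1,1\}^m,\quad j=1,\dots,n.$$

Apart from repeated rows, the matrix of this system depends only on $M$. Applying (6) with $r=F(c)$ and $r=r^*$ proves the first claim. For integer $M$, Hadamard's inequality bounds the minors by $(mU\sqrt p)^p$, and $\|M\theta\|_\infty\le pU\|\theta\|_\infty$. This proves the second.

For $M=I$ the matrix has entries $\pm1$, so $H=m\cdot m^{m/2}$ is valid. This settles the case $m\le n$.

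If $n<m$, form (3) with $\hat x_j$ replaced by $x_j$. Inequality (4) and its equality case remain valid. The system $(b+Ay)_j\le r$, $0\le y_J\le|J|$, is then solved by $y=0$ for $r=F(c)$, and is feasible for $r=r^*$. Its matrix consists of $n$ rows of signs and of signed unit rows, so its minors are at most $n^{n/2}$. By (6), for $r=r^*$ there is a solution with

$$\|y\|_\infty\le m(n+2)n^{n/2}(F(c)-r^*).$$

Then $z=c+Sy$ is a center, and $\|Sy\|_\infty\le(n+2)\|y\|_\infty$. □

We can now state the main result.

**Theorem 1** *Let $c^{(0)}\in\mathcal C$ be arbitrary, and let each $c^{(k+1)}$ be obtained from $c^{(k)}$ by a dyadic step. Then*

$$F(c^{(k+1)})-r^*\le\tfrac12\big(F(c^{(k)})-r^*\big),\qquad k=0,1,\dots \tag{8}$$

*Moreover, if $H\geq 1$ satisfies (7), then $c^{(K)}$ is a center for some*

$$K\le\min\big\{3+\log_2(2mnH\rho),\ \ mn\,(2+\log_2(2mnH))\big\}. \tag{9}$$

*In particular, in the unconditional case and for arbitrary real data,*

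$$K=O\big(\nu\log\nu+\log(2mn\rho)\big)\quad\text{and}\quad K=O\big(mn\,(\nu\log\nu+\log(2mn))\big).$$

**Proof.** Inequality (8) follows from $F(c^{(k+1)})\le\tilde\gamma$ and (5).

Put $e_k=F(c^{(k)})-r^*$, and let $K\le\infty$ be the first index with $e_K=0$. We may assume $K\ge3$. For $k\le K-2$, take a center $z$ with $\|z-c^{(k)}\|_\infty\le He_k$. Then

$$0<e_{k+1}\le F_{c^{(k)}}(z)-F(z).$$

By Lemma 1(c) there is a spacing $g_k$ with

$$g_k<He_k,\qquad e_{k+1}\le2mn\,g_k.$$

For $k<l\le K-2$, these inequalities and (8) give

$$g_l<He_l\le H\,2^{k+1-l}e_{k+1}\le2mnH\,2^{k+1-l}g_k,$$

that is,

$$l-k<1+\log_2(2mnH\,g_k/g_l). \tag{10}$$

Since $g_0/g_l\le\rho$, taking $k=0$ shows that $K$ is finite and satisfies the first bound in (9).

By (10), any one spacing occurs at most $2+\log_2(2mnH)$ times among $g_0,\dots,g_{K-2}$. There are at most $m(n-1)$ spacings, which gives the second bound. The last statement follows from Lemma 3. □

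The resulting procedure is the following.

**Algorithm 1**

1. Choose $c\in\mathcal C$.
2. Compute $\hat x_1,\dots,\hat x_n$ and a solution $(\tilde\gamma,\tilde y)$ of (3).
3. If $\tilde\gamma=F(c)$, return $c$ and $r^*=\tilde\gamma$.
4. Replace $c$ by $c+S\tilde y$ and go to 2.

**Example 1** Take the data of [5, Example 1], namely the points $(-8,-1)$, $(7,6)$, $(-1,8)$, $(-7,5)$, $(8,-3)$, $(-4,3)$, $(3,-6)$ and $c^{(0)}=(-10,-10)$, with $F(c^{(0)})=33$. The first LP has value $15.5$. One minimizer is $c^{(1)}=(0.5,-1)$, with $F(c^{(1)})=13.5$. The second model is exact at the center $(0.5,1)$, so the second step attains $r^*=11.5$. The run reported in [5] takes five box steps.

## 4 Computational issues

If a relative error $\varepsilon$ is accepted, both $\rho$ and $H$ disappear from the bounds, and the LPs need only be solved approximately. Cost is measured in arithmetic operations.

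Three randomized solvers will be used. Below, $\eta$ is the additive accuracy and $W$ bounds the absolute values of the data.

- **(S1)** [3, Theorem 1.1]. Consider a feasible LP with $t$ equations and $s$ variables, each confined to a finite interval, the ratios of the interval lengths being at most $W$. With high probability, $\tilde O((st+t^{2.5})\log(W/\eta))$ operations give a point within the intervals, with error at most $\eta$ in the objective and in each equation.
- **(S2)** [3, Theorem 1.2]. For $B\in\mathbb R^{s\times t}$, a point minimizing $\|Bu+a\|_1$ within $\eta$ is found with high probability in $\tilde O((st+t^{2.5})\log(W/\eta))$ operations.
- **(S3)** [10, Theorem 1.1]. Consider a feasible standard form LP of full row rank with $s$ variables, whose feasible points have entries at most $W$. In $s^{\omega+o(1)}\log(W/\eta)$ expected operations one finds a nonnegative point whose objective error and ℓ_1 residual are at most $\eta$.

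**Theorem 2** *Let $0<\varepsilon\le1/2$. For arbitrary real data and any subspace $\mathcal C$, a point $c\in\mathcal C$ with $F(c)\le(1+\varepsilon)r^*$ is obtained from $O(\log(m/\varepsilon))$ LPs of the form (3), each with $q=O(m\log(m/\varepsilon))$. Such a point can be computed*

*(a) with high probability in $\tilde O(mn+\nu^{2.5})$ operations, if $\mathcal C=\mathbb R^m$;*

*(b) with high probability in $\tilde O(mn+m^{2.5})$ operations, for any $\mathcal C$;*

*(c) in $\tilde O((m+n)^{\omega+o(1)})$ expected operations, for any $\mathcal C$.*

**Proof.** *Number and size of the LPs.* Let $\Pi$ be the orthogonal projector onto $\mathcal C$. It is the identity in case (a), and otherwise costs $m^{\omega+o(1)}$ operations. Put $c^{(0)}=\Pi x_1$. For any center $c^*$,

$$\|c^{(0)}-c^*\|_1\le\sqrt m\,\|x_1-c^*\|_2\le\sqrt m\,r^*,$$

so $F(c^{(0)})\le2\sqrt m\,r^*$. If $F(c^{(0)})=0$ we are done. Otherwise translate and scale the problem so that $c^{(0)}=0$ and $F(0)=1$.

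Let $\eta=\varepsilon/(10\sqrt m)$, so that $5\eta\le\varepsilon r^*$. Round every $x_{j,i}$ toward zero to a multiple of $\eta/m$. This changes $F$ by at most $\eta$ everywhere, keeps $F(0)\le1$, and gives $\rho\le2m/\eta$. It suffices to solve the rounded problem within $3\eta$. From now on, $F$ and $r^*$ refer to that problem. Lemma 2 gives the bound on $q$.

Suppose each step returns a point of $\mathcal C$ at which $F\le\tilde\gamma+\eta$. By (5) the errors satisfy $e_{k+1}\le e_k/2+\eta$, and hence $e_k\le2^{-k}e_0+2\eta$. Thus $\lceil\log_2(1/\eta)\rceil$ steps suffice, and $F\le2$ at all iterates.

*A common form for the steps.* An exact dyadic step from an iterate $c$ to $z$ has $\|z-c\|_1\le F(z)+F(c)\le4$. So $|J|$ may be replaced by $\min\{|J|,4\}$ in (3) without changing $\tilde\gamma$. Rescale each $y_J$ to $[0,1]$, keeping the names $A$ and $S$ for the rescaled matrices. Set

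$$E=(I-\Pi)S,\qquad\Phi(y)=\max_j(b+Ay)_j+\|Ey\|_1.$$

The entries of $A$, $E$ and $b$ are at most $4$ in absolute value. Forming $A$ and $b$ costs $\tilde O(mn)$. Forming $E$ costs $\tilde O(m^2)$, and $E$ is absent in case (a).

By (4), on $[0,1]^q$ one has $b+Ay\ge0$ and $F(c+\Pi Sy)\le\Phi(y)$. The minimum of $\Phi$ on this cube is at most $\tilde\gamma\le2$. It remains to minimize $\Phi$ on the cube within $\eta$.

*Proof of (b).* The function $\Phi$ is $4(m+1)$-Lipschitz in the ℓ_1 norm. Let $\bar y$ denote $y$ clipped to $[0,1]^q$. Then, for all real $y$ and $\gamma$,

$$\gamma+\sum_j\max\{(b+Ay)_j-\gamma,0\}+\|Ey\|_1+2(m+1)\sum_J\big(|y_J|+|1-y_J|-1\big)\ \ge\ \Phi(\bar y).$$

Equality holds at a minimizer $y$ of $\Phi$ on the cube, with $\gamma=\max_j(b+Ay)_j\in[0,2]$.

Since $\max\{t,0\}=(|t|+t)/2$, the left side is a sum of absolute values of affine functions, plus an affine function $\lambda(y,\gamma)$. Replace $\lambda$ by $|\lambda+\Gamma|-\Gamma$, where $\Gamma$ is a bound on $|\lambda|$ over $[0,1]^q\times[0,2]$, polynomial in $m,n,q$. Both the inequality and its equality case are preserved.

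Up to a constant, we obtain an ℓ_1 regression problem with $q+1$ columns and $n+m+2q+1$ rows. Solver (S2) handles it in $\tilde O(mn+m^{2.5})$ operations.

*Proof of (a).* If $m\le n$, use (b). Otherwise, minimize $\gamma$ subject to

$$(b+Ay)_j+w_j=\gamma\quad(j=1,\dots,n),\qquad y\in[0,1]^q,\quad w\in[0,2]^n,\quad\gamma\in[0,2].$$

This is equivalent to minimizing $\Phi$, and has $n$ equations and $q+n+1$ variables. Solver (S1), with accuracy $\eta/2$, takes $\tilde O(mn+n^{2.5})$ operations. In both (a) and (b), each call can be repeated logarithmically many times, keeping the best value of $\Phi$, so that all steps succeed with high probability.

*Proof of (c).* In the last LP, write $Ey$ as a difference of two vectors in $[0,4q]^m$, and add their entries to the objective. Slack variables for the upper bounds give a standard form LP of full row rank with $O(q+n)$ variables. After clipping $y$, a solution of accuracy $\eta'$ minimizes $\Phi$ within $O(m\eta')$. Apply (S3) with $\eta'$ a sufficiently small multiple of $\eta/m$. □

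**Remark 2** *The reduction has a converse. Consider minimizing $\max_j(b+Ay)_j$ over $0\le y\le u$, with any $A\in\{-1,1\}^{n\times m}$. Put $x_{j,i}=0$ if $A_{j,i}=1$ and $x_{j,i}=u_i$ otherwise, and $\delta_j=b_j-\|x_j\|_1+\Gamma$ with $\Gamma$ large. Then $F$ equals the given objective plus $\Gamma$ on the box, and clipping to the box does not increase $F$. Hence the unconditional problem (1) contains all these dense $n\times m$ LPs, and by Theorem 2 its approximate solution reduces to logarithmically many of nearly the same size.*

**Remark 3** *The gain over cutting plane methods is in the dependence on $m$ and $n$. Those methods have a lower power of $\log(1/\varepsilon)$, and they can also be cheaper when the dimension $p$ of $\mathcal C$ is small.*

## 5 A worst-case example

In this section $\mathcal C=\mathbb R^m$ and all $\delta_j=0$, as in [5, Theorem 1]. For a vector $v$, let

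$$\mathcal O(v)=\{w:\ w_lv_l\ge0\text{ for all }l\}.$$

Note that $w\in\mathcal O(v)$ if and only if $v\in\mathcal O(w)$. We first build an LP on which repeated optimization over these cones is slow, and then encode it by a set of points.

Fix an integer $h\ge2$. Let $\mu=2^{-h}$ and $T(t)=\min\{2t,2-2t\}$. A *tower* is a vector with components $y_i,s_i$ $(0\le i\le h)$ and $\alpha_i,\beta_i$ $(1\le i<h)$ satisfying

$$\begin{aligned}
&0\le y_0\le1,\qquad s_0=y_h,\\
&0\le y_i\le2y_{i-1},\quad y_i\le2-2y_{i-1},\quad 2s_i=s_{i-1}&&(1\le i\le h),\\
&2\alpha_i=2y_{i-1}-y_i-s_h,\quad2\beta_i=2-2y_{i-1}-y_i-s_h&&(1\le i<h).
\end{aligned} \tag{11}$$

All components lie in $[-1,1]$, only the $\alpha_i$ and $\beta_i$ can be negative, and $s_h=\mu y_h$. For $t\in[0,1]$, let $Y(t)$ be the tower with $y_i=T^i(t)$ for all $i$, where $T^i$ is the $i$-th iterate of $T$.

**Lemma 4** *Let $t\in(0,1)$ be an odd multiple of $\mu$. Then $Y(t\pm\mu)\in\mathcal O(Y(t))$, and every tower in $\mathcal O(Y(t))$ has $|y_0-t|\le\mu$.*

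**Proof.** The endpoints of $J=[t-\mu,t+\mu]$ are consecutive multiples of $2^{1-h}$. Hence $T^i$ is affine on $J$ for $i<h$, and $T^{h-1}$ maps $J$ onto $[0,1]$. Also $T^h(t)=1$ and $T^h(t\pm\mu)=0$. Thus $s_h=\mu$ in $Y(t)$, while $s_h=0$ in $Y(t\pm\mu)$. In particular, $Y(t\pm\mu)\ge0$.

For $1\le i<h$, consider the slacks $2y_{i-1}-y_i$ and $2-2y_{i-1}-y_i$ of $Y(\cdot)$. Each is a nonnegative affine function on $J$, whose value at $t$ is a multiple of $\mu$. The corresponding component $\alpha_i$ or $\beta_i$ of $Y(t)$ is therefore negative exactly when the slack vanishes at $t$. In that case the slack vanishes on all of $J$, and the component is zero in $Y(t\pm\mu)$. This proves the first claim.

For each such $i$, one of the two slacks vanishes at $t$. Let $T_i$ be the corresponding affine branch of $T$, extended to $\mathbb R$. A tower in $\mathcal O(Y(t))$ satisfies

$$0\le T_i(y_{i-1})-y_i\le\mu y_h.$$

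The affine map $G=T_{h-1}\circ\dots\circ T_1$ agrees with $T^{h-1}$ on $J$, and

$$|G(y_0)-y_{h-1}|\le\mu y_h\sum_{i=1}^{h-1}2^{h-1-i}\le y_h/2.$$

By (11), $y_h/2\le y_{h-1}\le1-y_h/2$. Hence $G(y_0)\in[0,1]$, that is, $y_0\in J$. □

We now couple two towers, so that Lemma 4 applies to one of them at every step. Write $y_i$ and $\bar y_i$ for their $y$-components. Add variables $\xi_i,z_i$ $(0\le i\le h)$ and the equations

$$\xi_0=1,\quad2\xi_i=\xi_{i-1}\ \ (i\ge1),\quad\bar y_0=y_0+\xi_h,\quad4z_i=y_i+\bar y_i+z_{i+1},$$

where $z_{h+1}=0$. This defines a polytope $P\subset[-1,1]^D$, with $D=O(h)$, on which

$$\bar y_0=y_0+\mu,\qquad4z_0=\sum_{i=0}^h4^{-i}(y_i+\bar y_i).$$

For $0\le k\le2^h-1$, let $v^{(k)}\in P$ be the point with towers $Y(k\mu)$ and $Y((k+1)\mu)$. Let $\zeta_k>0$ be its component $z_0$.

**Lemma 5** *For $0\le k\le2^h-2$, the point $v^{(k+1)}$ is the unique maximizer of $z_0$ on $P\cap\mathcal O(v^{(k)})$, and $\zeta_{k+1}-\zeta_k\ge\mu^2/2$.*

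**Proof.** Let $\psi_l(t)=\sum_{i=0}^l4^{-i}T^i(t)$ on $[0,1]$. Its slopes are at least $1-\sum_{i=1}^l2^{-i}=2^{-l}$, so it is strictly increasing. Moreover $\psi_l(t)=t+\psi_{l-1}(T(t))/4$. Since $y_{i+1}\le T(y_i)$, backward induction on $i$ shows that every tower satisfies

$$\sum_{l=i}^h4^{i-l}y_l\le\psi_{h-i}(y_i).$$

For $i=0$, equality holds only for the tower $Y(y_0)$.

One of $k$ and $k+1$ is odd. Lemma 4, applied to the corresponding tower, gives $y_0\le(k+1)\mu$ on $P\cap\mathcal O(v^{(k)})$. On that set, therefore,

$$4z_0\le\psi_h((k+1)\mu)+\psi_h((k+2)\mu)=4\zeta_{k+1},$$

with equality only at $v^{(k+1)}$.

From $v^{(k)}$ to $v^{(k+1)}$, each tower moves between an odd multiple of $\mu$ and an adjacent even one, and all the other variables are nonnegative. Hence $v^{(k+1)}\in\mathcal O(v^{(k)})$ by Lemma 4. Finally,

$$4(\zeta_{k+1}-\zeta_k)=\psi_h((k+2)\mu)-\psi_h(k\mu)\ge2\mu^2.\qquad\square$$

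The constraints are removed next, by a penalty with small integer coefficients. Splitting each equation into two inequalities, write $P=\{v:Bv\le a\}$. This system has $O(h)$ rows and integer entries in $[-4,4]$, and each row of $B$ has Euclidean norm at most $5$.

Let $L=2D$, introduce variables $\phi_1,\dots,\phi_L,\tau$, and write $\phi_0$ for $z_0$. For $u=(v,\phi,\tau)$, define

$$V(u)=\max\Big\{0,\ \max_l(Bv-\tau a)_l,\ \max_{1\le l\le L}|4\phi_l-\phi_{l-1}|\Big\},\qquad f(u)=V(u)-\phi_L.$$

Let $u^{(k)}$ have $v=v^{(k)}$, $\phi_l=4^{-l}\zeta_k$ and $\tau=1$. Then $V(u^{(k)})=0$ and $f(u^{(k)})=-4^{-L}\zeta_k$.

**Lemma 6** *For $0\le k\le2^h-2$, the point $u^{(k+1)}$ is the unique minimizer of $f$ on $\mathcal O(u^{(k)})\cap[-1,1]^{D+L+1}$.*

**Proof.** By Lemma 5, the point $u^{(k+1)}$ belongs to this set. By LP duality and Carathéodory's theorem, the gradient of $z_0$ is a nonnegative combination of linearly independent normals of constraints of $P\cap\mathcal O(v^{(k)})$ that are active at $v^{(k+1)}$. These normals are rows of $B$ or signed unit vectors. Cramer's rule and Hadamard's inequality bound each coefficient by $5^D$.

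Collecting the coefficients of the rows of $B$ gives $\lambda\ge0$ with

$$z_0\le\lambda'Bv\ \text{ on }\mathcal O(v^{(k)}),\qquad\lambda'a=\zeta_{k+1},\qquad\|\lambda\|_1\le D5^D\le4^L/3.$$

For $u\in\mathcal O(u^{(k)})$, it follows that

$$\phi_L\le4^{-L}z_0+\tfrac13V(u)\le4^{-L}\tau\zeta_{k+1}+\tfrac23V(u).$$

Thus $f(u)\ge V(u)/3-4^{-L}\tau\zeta_{k+1}\ge f(u^{(k+1)})$ whenever $\tau\le1$. Equality forces $V(u)=0$ and $\tau=1$. Then $v\in P$ and $z_0=\zeta_{k+1}$, so $u=u^{(k+1)}$ by Lemma 5. □

**Theorem 3** *There is an absolute constant $\kappa$ such that, for every $h\ge2$, some set $\mathcal X\subset\{-1,0,1\}^m$ with $m,n\le\kappa h$ has the following property. From every $c^{(0)}\in(0,1]^m$, the first $2^h-1$ box steps are uniquely determined, and*

$$F(c^{(k)})\ge(1+2^{-\kappa h})\,r^*>r^*,\qquad k=0,\dots,2^h-2.$$

**Proof.** *The points.* The function $f$ is the maximum of $O(h)$ linear forms with integer coefficients in $[-5,5]$. One of them is $f_0(u)=-\phi_L$, which attains the maximum at every $u^{(k)}$.

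Replace each component of $u$ by a block of ten coordinates, so that $m=10(D+L+1)$. For $c\in\mathbb R^m$, let $\bar c$ be the vector of block averages. Call $\sigma\in\{-1,1\}^m$ a *code* of a linear form if its sum over each block is twice the corresponding coefficient.

Choose one code for each of the forms. For $f_0$, add all the codes obtained from the chosen one by permuting the entries of a single block. Close this collection under the simultaneous cyclic shift of all blocks, and call the result $\Sigma$. It has $O(h)$ elements. Set

$$\mathcal X=\{0\}\cup\{-\sigma:\sigma\in\Sigma\}.$$

On $Q=[-1,1]^m$, one has

$$F(c)=\max\Big\{\|c\|_1,\ m+\max_{\sigma\in\Sigma}\sigma'c\Big\}.$$

If $\sigma$ is a code of a form $f_l$, the average of $\sigma'c$ over the ten shifts of $\sigma$ is $2f_l(\bar c)$. Hence

$$F(c)\ge m+2f(\bar c),\qquad c\in Q. \tag{12}$$

Let $\hat c^{(k)}$ be constant on each block, with averages $u^{(k)}$. One of the two towers has $y_h=0$, so $\|\hat c^{(k)}\|_1\le m-10$. Since $f(u^{(k)})\ge-1$, equality holds in (12) at $\hat c^{(k)}$. By Lemma 6, $\hat c^{(k+1)}$ minimizes $F$ on $\mathcal O(\hat c^{(k)})\cap Q$.

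*Uniqueness.* Any minimizer $c$ on this set has $\bar c=u^{(k+1)}$, by (12) and Lemma 6. Thus $F(c)=m+2f_0(\bar c)$, and $\sigma'c\le2f_0(\bar c)$ for all $\sigma\in\Sigma$. Averaging over shifts shows that equality holds for every code of $f_0$ in $\Sigma$.

Each block of these codes contains both signs. For any two positions in a block, two of the codes therefore differ exactly by exchanging $+1$ and $-1$ at those positions. So $c$ is constant on each block, and $c=\hat c^{(k+1)}$.

*The box steps.* The levels of each coordinate belong to $\{-1,0,1\}$ and include $0$. Hence

$$\mathcal B(c)\cap Q=\mathcal O(c)\cap Q,\qquad c\in Q.$$

Clipping a point of $\mathcal B(c)\setminus Q$ to $Q$ keeps it in $\mathcal B(c)$ and strictly decreases all its distances from $\mathcal X$. Consequently, the only box step from $\hat c^{(k)}$ leads to $\hat c^{(k+1)}$.

The vectors $\hat c^{(0)}$ and $\hat c^{(1)}$ have no coordinate of opposite signs. Reflect coordinates throughout the construction to make both nonnegative. Then $\hat c^{(1)}\in[0,1]^m\subset\mathcal O(\hat c^{(0)})\cap Q$. For any $c^{(0)}\in(0,1]^m$ one has $\mathcal B(c^{(0)})\cap Q=[0,1]^m$. Hence $c^{(k)}=\hat c^{(k)}$ for $1\le k\le2^h-1$.

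Finally, for $1\le k\le2^h-2$, Lemma 5 gives

$$F(c^{(k)})-r^*\ge2\cdot4^{-L}(\zeta_{k+1}-\zeta_k)\ge4^{-L-h}.$$

Since $F(c^{(0)})\ge F(c^{(1)})$, $0<r^*\le m$ and $L=O(h)$, the theorem follows. □

**Remark 4** *For data in $\{-1,0,1\}^m$ and $c^{(0)}\in Q$, the value of $F$ after any box step is its minimum over one of the $2^m$ unit cubes composing $Q$. At most $2^m$ box steps are therefore needed, and the worst case on such data is $2^{\Theta(m)}$. From the same starting points a single dyadic step reaches a center, because $\hat x_j=x_j$ for all $j$.*

Algorithm 2 of [5] uses a working set. It picks $w_0\in\mathcal X$, a point $w_1$ farthest from $w_0$, and a point $w_2$ farthest from $w_1$. It starts at $(w_1+w_2)/2$ with working set $\{w_1,w_2\}$. Each iteration adds all the data points farthest from the current candidate, and then takes a box step for the working set. It stops only at a center [5, Theorem 2].

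**Proposition 1** *For every $h\ge2$ there are $O(h)$ points in dimension $O(h)$, and a choice of $w_0$, for which every run of Algorithm 2 of [5] takes at least $2^h-1$ iterations.*

**Proof.** Take $\mathcal X$, $F$ and $c^{(k)}$ from Theorem 3, with $c^{(0)}=\mathbf 1$, the vector of ones. Let $e_{j,l}$, for $1\le j\le n$ and $1\le l\le4$, be the unit vectors of $\mathbb R^{4n}$. Define $\theta\in\mathbb R^{4n}$ and $Z$ by

$$\theta_{j,l}=1+\tfrac12\|x_j-\mathbf 1\|_1,\qquad Z=\|\theta\|_1+2m.$$

The new set, in $\mathbb R^m\times\mathbb R^{4n}\times\mathbb R^2$, consists of the $4n$ points

$$\big(x_j,\ Ze_{j,l},\ (-1)^l(Z,-Z)\big) \tag{13}$$

and of $w_\pm=(\mathbf 1,\theta,\pm(Z,Z))$.

Each point (13) is at distance $3Z+\|\theta\|_1-2$ from each of $w_+$, $w_-$ and their midpoint. This distance lies strictly between $2Z$ and $4Z=\|w_+-w_-\|_1$. With $w_0=w_-$, the algorithm thus starts at $(\mathbf 1,\theta,0)$ and at once adds all the points (13). All its steps are then box steps for the entire new set.

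Let $F'$ be the new objective. Averaging the distances to the four copies of a farthest $x_j$ gives

$$F'(c,d,a)\ge F(c)+3Z+\tfrac12\|d\|_1.$$

For $c\in Q$ one has $F'(c,0,0)=F(c)+3Z$, because $w_\pm$ are within distance $3Z$ of $(c,0,0)$.

The last two coordinates have levels $\pm Z$ only. Hence the box around the starting point contains $(c^{(1)},0,0)$, and the box around $(c^{(k)},0,a)$, with $a\in[-Z,Z]^2$, contains $(c^{(k+1)},0,0)$. By clipping, minimizers on these boxes have $c\in Q$ and $a\in[-Z,Z]^2$. The levels of the first $m$ coordinates still belong to $\{-1,0,1\}$ and include $0$.

By induction, and by the uniqueness proved in Theorem 3, the $k$-th iterate has the form $(c^{(k)},0,a)$ for $1\le k\le2^h-1$. No iterate with $k\le2^h-2$ is a center. □

## 6 Conclusions

The question raised in [5] on the number of box steps has been answered: in the worst case this number is exponential, and it has no bound polynomial in $m$, $n$ and $\log(1/\varepsilon)$ even for approximate solutions. Retaining one data value for each order of magnitude removes the obstruction. The error is then halved at every step, and an exact unconditional center is reached in polynomially many steps. An accurate ℓ_1 uncertainty model costs only logarithmically many LPs, each nearly as small as one box step.

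Two questions remain. The constant in the exponent of Theorem 3 has not been optimized. We also do not know whether the exact bound (9) can be made polynomial in $m$ and $n$ uniformly over all model classes $\mathcal C$.
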